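# Quadratically convergent projection onto the solution set of semidefinite programs without strong duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

The path-following method of [A. Lin, *Adv. Model. Optim.* 9(1), 2007] converges to the projection of a given point onto the solution set of a semidefinite program, provided that the primal and the dual problem are both solvable and have no duality gap. We give a path-following method that converges R-quadratically to the projection onto the primal (or dual) solution set whenever that set is nonempty. Nothing is assumed about the other problem. The method works in exact arithmetic. After a finite initial phase, whose length depends on the instance, each iteration takes four Gauss–Newton steps and at most one Newton step, all of polynomial size. The same rate holds over any closed convex semialgebraic set given with an interior point, a self-concordant barrier and defining polynomials. There the eventual work per iteration is polynomial in the barrier parameter and the dense size of the data.

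**Keywords:** semidefinite program, projection, path-following algorithm, quadratic convergence, semialgebraic set

## 1 Introduction

We write $S^n$ for the real symmetric matrices of order $n$, with the trace inner product and the Frobenius norm. The notation $X\succeq0$ ($X\succ0$) means that $X$ is positive semidefinite (definite). Given $C\in S^n$, $b\in R^m$ and a linear map $\mathcal A:S^n\to R^m$, the semidefinite program (SDP) is the pair

$$
\begin{array}{ll}
\text{Primal:}&\text{minimize }\langle C,X\rangle\ \text{ subject to }\ \mathcal A(X)=b,\ X\succeq0,\\
\text{Dual:}&\text{maximize }\langle b,y\rangle\ \text{ subject to }\ \mathcal A^*(y)\preceq C.
\end{array}\tag{1}
$$

The solution sets $S_p$ and $S_d$ are closed and convex. Fix $(Q,q)\in S^n\times R^m$. If $S_p\ne\emptyset$, let $X_Q$ be its point nearest to $Q$. If $S_d\neq\emptyset$, let $y_q$ be its point nearest to $q$, and put $S_q=C-\mathcal A^*(y_q)$.

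A regularized central path was used in [Zhao and Li, 2002] to find the least-2-norm solution of a linear program. The method was carried over to SDP in [Lin, 2007]. Theorem 4.3 of that paper states that the iterates converge to $(X_Q,y_q,S_q)$ if both solution sets are nonempty and the optimal values agree. It gives no rate, and the convergence is in fact sublinear when $Q\notin S_p$ (Remark 4.9). A superlinearly convergent method is known for monotone linear complementarity problems [Lin, 2008].

In this paper we remove the duality assumption and obtain a quadratic rate. If $S_p\neq\emptyset$, our iterates satisfy

$$\|X^k-X_Q\|\le4\sqrt n\;2^{-2^{k-1}}\quad\text{for all large }k,$$

and all but finitely many iterations cost a number of operations polynomial in $n$ and $m$. The same holds for $y_q$ if $S_d\ne\emptyset$. Accuracy $\varepsilon$ is therefore reached with

$$c_0+\mathrm{poly}(n,m)\,\log\log(1/\varepsilon)$$

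operations in exact real arithmetic. The constant $c_0$ depends on the instance and we do not bound it, so this is not a polynomial-time algorithm for SDP. The main result, Theorem 4.7, also covers convex semialgebraic sets given with a barrier and defining polynomials, such as hyperbolicity cones.

We now review what is known about fast convergence. In a degenerate SDP, a residual of size $\delta$ may leave an error of order $\delta^{1/2^{n-1}}$ [Sturm, 2000; Pataki, 2026]. When there is a duality gap, perturbing both problems at comparable rates need not even recover either optimal value [Tsuchiya et al., 2023]. The classical superlinear results assume strict feasibility and strict complementarity [Luo, Sturm and Zhang, 1998]. Strict complementarity is dropped in [Mohammad-Nezhad, Sampourmahani and Terlaky, 2026]. That method needs strict feasibility, a regularity condition on the predictor, and derivatives of order at least the ramification index of the path. The refinement scheme of [Mohammadisiahroudi et al., 2023] reduces the duality gap quadratically, but solves an SDP to fixed precision in every iteration. None of these methods selects the projection.

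Two general tools also give a $\log\log(1/\varepsilon)$ dependence. The algorithm of [Renegar, 1992] applies to our problem and is uniform in the data, but its coefficient of $\log\log(1/\varepsilon)$ is exponential in the number of variables. Deflation [Leykin, Verschelde and Zhao, 2006; Hauenstein, Mourrain and Szanto, 2017] restores quadratic convergence at an isolated singular zero. Its size bounds depend on the multiplicity, which can be exponential. We show that convexity always provides a regular system of polynomial size.

For the primal problem, our path consists of the minimizers of

$$\frac{w_1}2\|\mathcal A(X)-b\|^2+w_2\langle C,X\rangle+\frac{w_3}2\|X-Q\|^2-\ln\det X .$$

With $\mu=1/w_2$, they are characterized by $X,S\succ0$ and

$$XS=\mu I,\qquad -\frac{w_3}{w_2}(X-Q)+\mathcal A^*(y)+S=C,\qquad \mathcal A(X)+\frac{w_2}{w_1}y=b .$$

Lin's path with $q=0$ is the case where both ratios equal $\mu^p$. We instead let $w_3\to\infty$, with $w_2$ outgrowing every power of $w_3$ and $w_1$ every power of $w_2$. We prove that, in one fixed affine coordinate system, the level sets around the path then shrink along the axes like monomials in $w$. This coordinate system is a regular zero of an explicit polynomial system. The Gauss–Newton method refines it, and it predicts the next point of the path.

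Several ingredients are borrowed. Weights of different orders are standard in hierarchical minimization [Attouch, 1996], and Łojasiewicz's inequality was used for penalty functions in [Dedieu, 1992]. Theorem 4.4 imitates the normal form of a linear differential equation at a regular singular point. Requiring the coefficients of positive weight to vanish is modelled on the theory of instability in [Kempf, 1978].

Section 2 states the algorithm. Section 3 shows how its steps are carried out and what they cost. Section 4 proves convergence.

## 2 Algorithm

We treat both problems in (1) as instances of one problem. The input is the following.

- A closed convex semialgebraic set $K\subset R^N$ and a point $x^0\in\operatorname{int}K$.
- A $\nu$-self-concordant barrier $F$ for $K$, with $\nu\ge1$. Its Hessian may be singular. One *evaluation* decides whether $x\in\operatorname{int}K$ and, if so, returns $F'(x)$ and $F''(x)$.
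- An affine map $P:R^N\to S^n$ that is positive definite on $\operatorname{int}K$, and nonzero polynomials $p_1,\dots,p_s$ of degree at most $d$, such that $\pi:=p_1\cdots p_s\det P$ vanishes on $\partial K$. Either $P$ or the $p_j$ may be absent.
- Convex polynomials $f_1,f_2$ of degree at most two, and $f_3(x)=\frac12\|x-a\|^2$ with $a\in R^N$.

One may always take for the $p_j$ the nonzero polynomials in a quantifier-free formula for $K$. The *size* of the input is $\Sigma=N^2+n^2N+s\binom{N+d}{d}$. Put

$$K_1=\operatorname{argmin}_Kf_1,\qquad K_2=\operatorname{argmin}_{K_1}f_2 .$$

When $K_2\neq\emptyset$, we seek the projection $x^*$ of $a$ onto $K_2$.

For a conic program $\min\{\langle c,x\rangle:Ax=b,\ x\in K\}$, take $f_1=\frac12\|Ax-b\|^2$ and $f_2=\langle c,x\rangle$. If the program is feasible, $K_2$ is its solution set. For (1) we use orthonormal coordinates on $S^n$ and the choices

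$$
\begin{array}{lllll}
x=X,&P=X,&f_1=\frac12\|\mathcal A(X)-b\|^2,&f_2=\langle C,X\rangle,&a=Q;\\[2pt]
x=(y,Y),&P=C-\mathcal A^*(y)+Y,&f_1=\frac12\|Y\|^2,&f_2=-\langle b,y\rangle,&a=(q,0).
\end{array}\tag{2}
$$

In both cases $K=\{x:P(x)\succeq0\}$, $F=-\ln\det P$, $\nu=n$ and $s=0$. The starting points are $I$ and $(0,I-C)$.

**Newton steps.** Let $G$ be a strongly convex quadratic and $\psi=G+F$. Put $\|h\|_x=\langle\psi''(x)h,h\rangle^{1/2}$, and let $\|\cdot\|_x^*$ be the dual norm. The *decrement* at $x\in\operatorname{int}K$ is $\lambda=\|\psi'(x)\|_x^*$. We call $x$ *centered* if $\lambda\le\frac14$. A *Newton step* replaces $x$ by $x-\psi''(x)^{-1}\psi'(x)/(1+\lambda)$. We use

$$G_w=w_1f_1+w_2f_2+w_3f_3,\qquad w^k=\big(2^{8^k},2^{4^k},2^{2^k}\big),\qquad\psi_k=G_{w^k}+F .$$

**Frames.** Let $\mathcal G$ be the group of block diagonal matrices

$$g=\operatorname{diag}\left(\begin{pmatrix}B&x\\0&1\end{pmatrix},\,R,\,r_1,\dots,r_s\right)$$

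that are upper triangular with positive diagonal. Here $B$ has order $N$ and $R$ has order $n$. For $z\in R^N$ we write $g(z)=x+Bz$.

Let $\mathbb B$ be the closed unit ball, and let $E\subset K$ be a full-dimensional ellipsoid. Its *frame* is the unique $g\in\mathcal G$ such that $g(\mathbb B)=E$, $R^TP(x)R=I$, and each $r_j\,p_j\circ g$ has a coefficient vector of Euclidean norm one.

Regard $v=(f_1,f_2,f_3,P,p_1,\dots,p_s)$ as an element of the vector space $V$ of all tuples with the same degree bounds, where the first three components are taken modulo constants. The coordinates $v_\iota$ are the coefficients of the monomials, and $\dim V=O(\Sigma)$. The formula

$$v\cdot g=\big(f_1\circ g,\ f_2\circ g,\ f_3\circ g,\ R^T(P\circ g)R,\ r_1\,p_1\circ g,\dots,r_s\,p_s\circ g\big)$$

defines a linear right action of $\mathcal G$ on $V$. Let $w*v$ be the result of multiplying the first three components by $w_1,w_2,w_3$. This operation commutes with the action.

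**The polynomial system.** We order $\mathbb Q^3$ lexicographically and write $w^\beta=w_1^{\beta_1}w_2^{\beta_2}w_3^{\beta_3}$. An *exponent list* assigns a vector $\alpha_j\in\mathbb Q^3$ to each diagonal position $j$, with $\alpha_{N+1}=0$. It determines

$$D(w)=\operatorname{diag}(w^{\alpha_j})\in\mathcal G .$$

The linear map $v'\mapsto(w*v')\cdot D(w)$ multiplies each coordinate $\iota$ of $V$ by a monomial $w^{\chi_\iota}$. Define

$$\mathcal J=\{\iota:\chi_\iota>0\},\qquad\mathcal I=\{(i,j):i<j\text{ lie in the same block and }\alpha_i<\alpha_j\},$$

$$\mathcal U=\{I+Z:Z\text{ is supported on }\mathcal I\},\qquad\mathcal H=\{H\in\mathcal G:H\text{ vanishes on }\mathcal I\}.$$

Our system is $\Phi(U)=0$, where

$$\Phi(U)=(v\cdot U)_{\mathcal J},\qquad U\in\mathcal U. \tag{3}$$

A *Gauss–Newton step* replaces $U$ by $U+Z$, where $Z$ is supported on $\mathcal I$ and minimizes $\|\Phi(U)+\Phi'(U)Z\|$. If $\Phi'(U)$ is not injective, the step leaves $U$ unchanged.

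**Algorithm 1** *Let $M=1$ if $F=-\ln\det P$, and $M=\lceil40\nu(12+\ln\nu)\rceil$ otherwise. Start with $k=1$.*

1. *(Restart.) Compute a point $x^k$ centered for $\psi_k$ as in Lemma 3.2. Let $g^k$ be the frame of $\{x:\|x-x^k\|_{x^k}\le1\}$. For each $j\ne N+1$, choose $\alpha_j$ to minimize*
$$\big|\log_2g^k_{jj}-\langle\alpha_j,(8^k,4^k,2^k)\rangle\big|$$
*over the triples of fractions whose numerators and denominators are at most $2^{k/4}$ in absolute value. For this exponent list, factor $g^k=UH$ with $U\in\mathcal U$ and $H\in\mathcal H$. Apply $4k$ Gauss–Newton steps to $U$.*

2. *(Prediction.) Apply four Gauss–Newton steps to $U$, and put*
$$x^+=\big(U\,D(w^{k+1})D(w^k)^{-1}U^{-1}\big)(x^k).$$

3. *(Correction.) If $x^+\in\operatorname{int}K$, take at most $M$ Newton steps for $\psi_{k+1}$ from $x^+$, stopping at the first centered point. If such a point is found, the step succeeds and the point is $x^{k+1}$.*

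4. *Increase $k$ by one. Go to Step 2 if Step 3 succeeded, and to Step 1 otherwise.*

## 3 Feasibility of the algorithm

An *operation* is an exact arithmetic operation, comparison or square root. Step 1 also uses logarithms and rational powers of 2.

We need four standard facts [Nesterov and Nemirovskii, 1994, Chapter 2; Nesterov, 2018, Chapter 5]. Here $\psi=G+F$ is as in Section 2, and $x\in\operatorname{int}K$.

- **(F1)** If $\|h\|_x\le1$, then $x+h\in K$.
- **(F2)** A Newton step stays in $\operatorname{int}K$, lowers $\psi$ by at least $\lambda-\ln(1+\lambda)$, and leads to a decrement of at most $2\lambda^2$.
- **(F3)** We have $\|F'(x)\|_x^*\le\sqrt\nu$. For $z\in K$ and $0\le t<1$, we have $\langle F'(x),z-x\rangle\le\nu$ and $F(x+t(z-x))\le F(x)-\nu\ln(1-t)$.
- **(F4)** If $x+h\in\operatorname{int}K$ and $r=\langle F''(x)h,h\rangle^{1/2}$, then $\langle F'(x+h)-F'(x),h\rangle\ge r^2/(1+r)\ge r-1$.

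The next inequality is used throughout.

**Lemma 3.1** *If $x$ is centered for $G+F$ and $z\in K$, then*

$$G(z)-G(x)\ge\tfrac34\|z-x\|_x-\tfrac92\nu .$$

**Proof.** Let $h=z-x$, $r_F=\langle F''(x)h,h\rangle^{1/2}$ and $r_G=\langle G''h,h\rangle^{1/2}$. By (F3) and (F4),

$$\nu\ge\langle F'(x+h/2),h/2\rangle\ge\langle F'(x),h/2\rangle+r_F/2-1 .$$

Hence

$$
\begin{aligned}
G(z)-G(x)&=\langle\psi'(x),h\rangle-\langle F'(x),h\rangle+\tfrac12r_G^2\\
&\ge-\tfrac14\|h\|_x+(r_F-2\nu-2)+(r_G-\tfrac12).
\end{aligned}
$$

Now use $r_F+r_G\ge\|h\|_x$ and $\nu\ge1$. ■

### 3.1 Step 1

The centered point is found by a version of the usual two-phase short-step scheme. Put $L=\ln\big(2+\|F'(x^0)\|+\sum_i\|f_i'(x^0)\|\big)$.

**Lemma 3.2** *A point centered for $\psi_k$ can be computed from $x^0$ with $O(\sqrt\nu\,(8^k+L))$ Newton steps.*

**Proof.** Let $G=G_{w^k}$, so that $G''\succeq I$. Consider the functions $tG-\sigma\langle F'(x^0),\cdot\rangle+F$. Suppose a change of $(t,\sigma)$ does not decrease $t$ and changes the gradient at a centered point by at most $\frac1{10}$ in the dual norm. Then one Newton step restores centrality, because $2(0.35)^2<\frac14$.

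The point $x^0$ is centered for $\sigma=1$ and $t=t_0:=1/(1+16\|G'(x^0)\|^2)$. Let $x$ be centered for $t_0$ and some $\sigma\in[0,1]$. Lemma 3.1 with $z=x^0$, together with (F3), gives $t_0(G(x)-G(x^0))\le\frac{11}2\nu$. Thus

$$\big(\|t_0G'(x)\|_x^*\big)^2\le2t_0\big(G(x)-\min\nolimits_{R^N}G\big)\le11\nu+\tfrac1{16},$$

and so $\|\sigma F'(x^0)\|_x^*\le5\sqrt\nu$. We may therefore multiply $\sigma$ by $1-1/(50\sqrt\nu)$ at each step. Once $\sigma\|F'(x^0)\|\le\sqrt{t_0}/10$, we may set $\sigma=0$.

For $\sigma=0$, a centered point satisfies $\|tG'(x)\|_x^*\le\frac14+\sqrt\nu$. So we may multiply $t$ by up to $1+1/(50\sqrt\nu)$ at each step, until $t=1$. The count follows from $\ln(1/t_0)=O(8^k+L)$. ■

The frame $g^k$ is obtained from two Cholesky factorizations and $s$ normalizations. The exponents are found by a finite search. The next lemma provides the factorization.

**Lemma 3.3** *For every exponent list, $\mathcal U$ is a group. Each $g\in\mathcal G$ has a unique factorization $g=UH$ with $U\in\mathcal U$ and $H\in\mathcal H$. The factors are continuous rational functions of $g$.*

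**Proof.** The relation $\mathcal I$ is transitive, so the matrices supported on it form a nilpotent algebra. Hence $\mathcal U$ is a group. The equation $g=UH$ says that $H_{jj}=g_{jj}$ and that, for $i<j$ in the same block,

$$g_{ij}=H_{ij}+U_{ij}H_{jj}+\sum_{i<l<j}U_{il}H_{lj}.$$

Exactly one of $U_{ij}$ and $H_{ij}$ is allowed to be nonzero. It is determined by induction on $j-i$. ■

### 3.2 Step 2

System (3) has $O(N^2+n^2)$ unknowns and $O(\Sigma)$ equations. To evaluate $v\cdot U$, substitute $U(z)$ into the monomials in order of increasing degree. Each substitution multiplies an earlier result by an affine function. Differentiating this computation gives $\Phi'(U)$. A Gauss–Newton step therefore costs $\Sigma^{O(1)}$ operations.

The $j$th diagonal entry of $D(w^{k+1})D(w^k)^{-1}$ is

$$2^{7\cdot8^k\alpha_{j1}}\cdot2^{3\cdot4^k\alpha_{j2}}\cdot2^{2^k\alpha_{j3}}.$$

We compute these three factors at a restart. Afterwards we update them, and likewise the entries of $w^k$, by three, two and one squarings. So Step 2 costs $\Sigma^{O(1)}$ operations, independently of $k$.

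### 3.3 Step 3

This step uses at most $M+1$ evaluations and $O(MN^3)$ operations. Let $x^+\in\operatorname{int}K$. By (F2), one Newton step suffices if the decrement at $x^+$ is at most $0.35$. Also, a step from a point that is not centered lowers $\psi_{k+1}$ by more than $\frac14-\ln\frac54>\frac1{40}$. So $\lceil40\nu(12+\ln\nu)\rceil$ steps suffice if

$$\psi_{k+1}(x^+)-\min\psi_{k+1}\le\nu(12+\ln\nu).\tag{4}$$

Whether or not Step 3 succeeds, every iterate $x^k$ is centered for $\psi_k$.

## 4 Convergence

For integers $\kappa\ge2$, consider the decreasing family of sets

$$W_\kappa=\{w\in R^3:\ w_3\ge\kappa,\ w_2\ge w_3^\kappa,\ w_1\ge w_2^\kappa\}.$$

A statement holds *for large $w$* if it holds on some $W_\kappa$. Limits and bounds in $w$ are understood in the same sense. Thus $w^\beta\to\infty$ if $\beta>0$, and $w^\beta\to0$ if $\beta<0$. A statement that holds for large $w$ still does so after the $w_i$ are multiplied by fixed positive constants. Since $w^k\in W_{2^k}$, it also holds at $w^k$ for all large $k$.

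We use the following facts [Bochnak, Coste and Roy, 1998, Chapter 2].

- Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- A semialgebraic function satisfies a nontrivial polynomial equation with polynomial coefficients.
- (Łojasiewicz's inequality.) Let $\phi_1,\phi_2$ be continuous semialgebraic functions on a compact set, with $\phi_1=0$ wherever $\phi_2=0$. Then $|\phi_1|^\theta\le c|\phi_2|$ for some $\theta\ge1$ and $c>0$.

The first lemma is a form of Puiseux's theorem.

**Lemma 4.1** *Let $\phi$ be a semialgebraic vector-valued map defined for large $w$. Either $\phi=0$ for large $w$, or $\phi(w)=w^\beta(\xi+o(1))$ with $\beta\in\mathbb Q^3$ and $\xi\ne0$. In particular, $\phi$ converges if it is bounded.*

**Proof.** It suffices to treat scalar $\phi$. A nonzero polynomial is asymptotic to its lexicographically leading term, so it has constant sign for large $w$. Hence any semialgebraic condition on $w$ either holds for large $w$ or fails for large $w$. It follows that every semialgebraic function has a limit in $[-\infty,\infty]$, and has constant sign for large $w$.

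Suppose $\phi\ne0$ for large $w$. Take a relation $\sum_ja_j(w)\phi^j=0$, summed over a nonempty set of indices for which $a_j$ is a nonzero polynomial. If all ratios of distinct terms tended to $0$ or $\pm\infty$, one term would dominate and the sum could not vanish. So some ratio $a_i\phi^i/(a_j\phi^j)$ with $i\ne j$ has a finite nonzero limit. This gives the claim. ■

From here through Lemma 4.6 we assume $K_2\ne\emptyset$. Adding constants to the $f_i$ does not affect the algorithm, so we arrange that $f_i(x^*)=0$ for $i=1,2,3$. Define the level set

$$\Lambda_w=\{x\in K:G_w(x)\le7\nu\}.$$

**Lemma 4.2** *The following hold for large $w$.*

*(i) On $K$ we have $G_w\ge-1$. On $\Lambda_w$ we have $|w_if_i|\le16\nu$ for $i=1,2,3$.*

*(ii) Every $x\in\Lambda_w$ satisfies $\|x-x^*\|\le4\sqrt{\nu/w_3}$.*

*(iii) If $x$ is centered for $G_w+F$, then*

$$\{z:\|z-x\|_x\le1\}\subset\Lambda_w\subset\{z:\|z-x\|_x\le17\nu\}.$$

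**Proof.** Write $f_3=\ell+\frac12\|x-x^*\|^2$, where $\ell(x)=\langle x^*-a,x-x^*\rangle$. Let superscripts $\pm$ denote positive and negative parts. On $K$ we have $f_1\ge0$, and $f_1=0$ implies $f_2\ge0$. Moreover, $f_1=f_2^+=0$ implies $x\in K_2$ and hence $\ell\ge0$. Łojasiewicz's inequality on $K'=K\cap(x^*+\mathbb B)$ gives $\theta\ge1$ and $c>0$ with

$$(f_2^-)^\theta\le cf_1,\qquad(\ell^-)^\theta\le c(f_1+f_2^+).$$

Since $t\le\frac12+(2t)^\theta$ for $t\ge0$, we obtain on $K'$

$$w_2f_2^-\le\tfrac12+c(2w_2)^\theta f_1,\qquad w_3\ell^-\le\tfrac12+c(2w_3)^\theta(f_1+f_2^+).$$

For large $w$ we have $w_2\ge c(2w_3)^\theta$ and $w_1\ge c(2w_2)^\theta+c(2w_3)^\theta$. Therefore

$$G_w(x)\ge\tfrac12w_3\|x-x^*\|^2-1\qquad(x\in K').$$

If also $w_3>16\nu$, then convexity and $G_w(x^*)=0$ give $G_w>7\nu$ on $K\setminus K'$. This proves (ii) and $G_w\ge-1$. Applying the latter bound with $w_i$ replaced by $w_i/2$ and by $3w_i/2$ gives $|w_if_i|\le2(G_w+1)$ on $K$. This completes (i).

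For (iii), Lemma 3.1 with $z=x^*$ gives $G_w(x)\le\frac92\nu$. If $\|z-x\|_x\le1$, then $z\in K$ and

$$G_w(z)\le\tfrac92\nu+\tfrac14+\sqrt\nu+\tfrac12\le7\nu .$$

If $z\in\Lambda_w$, Lemma 3.1 gives $\frac34\|z-x\|_x\le7\nu+1+\frac92\nu$, and so $\|z-x\|_x\le17\nu$. ■

This lemma already gives the error bound for $x^k$. It remains to show that the restarts stop, and for that we study the shape of $\Lambda_w$. Let $E^{(c)}$ denote the ellipsoid $E$ dilated by the factor $c$ about its center.

**Lemma 4.3** *Let $E,E'\subset K$ be ellipsoids with frames $g,g'$. The components of $v\cdot g$ that come from $P$ and the $p_j$ are bounded independently of $E$. If $E'\subset E^{(c)}$ and $E\subset E'^{(c)}$, then $g^{-1}g'$ lies in a compact subset of $\mathcal G$ that depends only on $c,N,n,s,d$.*

**Proof.** The affine map $\hat P=R^T(P\circ g)R$ satisfies $\hat P(0)=I$, and $\hat P(\pm z)\succeq0$ for $z\in\mathbb B$. So $0\preceq\hat P\preceq2I$ on $\mathbb B$, which bounds its coefficients. The polynomials $r_j\,p_j\circ g$ have norm one.

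Under the second hypothesis, $g^{-1}g'$ maps $\mathbb B$ into $c\mathbb B$, so its first block is bounded. If $x'$ is the center of $E'$, then

$$(R'^{-1}R)^T(R'^{-1}R)=R^TP(x')R=\hat P(g^{-1}(x')),$$

which is bounded. The ratio $r_j/r_j'$ is the norm of $(r_j\,p_j\circ g)\circ(g^{-1}g')$, so it is bounded too. Exchanging $E$ and $E'$, we see that $g^{-1}g'$ and its inverse are both bounded. ■

By Lemma 4.2, $\Lambda_w$ is a convex body for large $w$. Let $E_w$ be its unique inscribed ellipsoid of largest volume. It satisfies $\Lambda_w\subset E_w^{(N)}$ [John, 1948]. Its frame $\tilde g(w)$ is a semialgebraic function of $w$.

If $x\in K$ and $G_w(x)\le28\nu$, then $x^*+\frac14(x-x^*)\in\Lambda_w$ by convexity. Since also $x^*\in\Lambda_w$, we get

$$\{x\in K:G_w(x)\le28\nu\}\subset E_w^{(7N)}.\tag{5}$$

**Theorem 4.4** *Assume $K_2\ne\emptyset$. There are an exponent list and a constant matrix $U_*\in\mathcal U$ such that*

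$$\tilde g(w)=U_*D(w)\Gamma(w),\qquad\Gamma(w)\to\Gamma_\infty\in\mathcal G .$$

**Proof.** Let $\sigma_iw$ be $w$ with its $i$th entry doubled. By Lemma 4.2(i), we have $G_{\sigma_iw}\le28\nu$ on $\Lambda_w$, and $G_w\le28\nu$ on $\Lambda_{\sigma_iw}$. By (5) and Lemma 4.3, the matrix $\tilde g(w)^{-1}\tilde g(\sigma_iw)$ is bounded. By Lemma 4.1 it has a limit $T_i$.

For a constant row vector $\eta\ne0$, Lemma 4.1 gives $\eta\tilde g(w)=w^\beta(\xi+o(1))$ with $\xi\neq0$. We call $\beta$ the exponent of $\eta$, and $\xi$ its leading vector. Replacing $w$ by $\sigma_iw$ shows that

$$\xi T_i=2^{\beta_i}\xi\qquad(i=1,2,3).$$

So only finitely many exponents occur, and the joint eigenspaces that belong to different exponents form a direct sum.

Within each block we now construct rows $\eta_j$, from the last to the first. The row $\eta_j$ will be the unit row $e_j$ plus a combination of the later unit rows of the block. Its leading vector $\xi_j$ will have a positive $j$th entry. We let $\alpha_j$ be its exponent.

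Suppose the later rows have been found, and start with $\eta=e_j$. For any $\eta$ of the required form, $\eta\tilde g(w)$ is supported on the positions $l\ge j$ of the block, and its $j$th entry is positive. If the $j$th entry of the leading vector $\xi$ is nonzero, it is positive, and we take $\eta_j=\eta$.

Otherwise $\xi=\sum_{l>j}c_l\xi_l$, because the $\xi_l$ form a triangular basis for the later positions. By the direct sum property, $c_l=0$ unless $\alpha_l$ equals the exponent of $\eta$. Replacing $\eta$ by $\eta-\sum c_l\eta_l$ therefore strictly lowers its exponent. This can happen only finitely often, so the construction ends.

Note that $\alpha_{N+1}=0$ and $\xi_{N+1}=e_{N+1}$. Let $\Theta\in\mathcal G$ have rows $\eta_j$. Then $D(w)^{-1}\Theta\tilde g(w)$ converges to the matrix with rows $\xi_j$, which lies in $\mathcal G$. Factor $\Theta^{-1}=U_*H$ by Lemma 3.3. The entries of $D(w)^{-1}HD(w)$ are $w^{\alpha_j-\alpha_i}H_{ij}$, and $H_{ij}=0$ when $\alpha_j>\alpha_i$. So this matrix also converges in $\mathcal G$. Take

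$$\Gamma(w)=\big(D(w)^{-1}HD(w)\big)\big(D(w)^{-1}\Theta\tilde g(w)\big).\qquad■$$

From now on $\alpha_j$, $D$, $\mathcal U$ and $\Phi$ refer to this exponent list. Put

$$g_w=U_*D(w),\qquad\hat\Lambda_w=g_w^{-1}(\Lambda_w),\qquad v(w)=(w*v)\cdot g_w,\qquad z_0=\Gamma_\infty(0).$$

We have $g_w^{-1}(E_w^{(c)})=\Gamma(w)(c\mathbb B)$. By (5), there are an open ball $\mathcal B$ around $z_0$ and a number $\rho$ such that, for large $w$,

$$\mathcal B\subset\hat\Lambda_w\subset\{z:g_w(z)\in K,\ G_w(g_w(z))\le28\nu\}\subset\rho\mathbb B.\tag{6}$$

The next theorem is the central step. A kernel vector of $\Phi'(U_*)$ would generate a polynomial flow with bounded forward orbits, and such a flow is trivial.

**Theorem 4.5** *Assume $K_2\ne\emptyset$. Then $v(w)$ converges, $\Phi(U_*)=0$, and $\Phi'(U_*)$ is injective. Moreover, $U_*(0)=x^*$.*

**Proof.** By Lemmas 4.2(i) and 4.3, the vector $v(w)\cdot\Gamma(w)=(w*v)\cdot\tilde g(w)$ is bounded. Hence $v(w)$ is bounded. With $\bar v=v\cdot U_*$, its coordinates are $w^{\chi_\iota}\bar v_\iota$. It follows that $\bar v_{\mathcal J}=0$, that is, $\Phi(U_*)=0$. It also follows that $v(w)$ has a limit

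$$v^\infty=(f_1^\infty,f_2^\infty,f_3^\infty,P^\infty,p_1^\infty,\dots,p_s^\infty).$$

The normalizations of $P$ and the $p_j$ in the definition of a frame pass to the limit $v^\infty\cdot\Gamma_\infty$. So $P^\infty(z_0)\succ0$, and every $p_j^\infty$ is nonzero. In particular $\pi^\infty=p_1^\infty\cdots p_s^\infty\det P^\infty$ is not the zero polynomial.

By Lemma 4.2(ii), the sets $g_w(\mathcal B)$ shrink to $x^*$. So the linear part of the map $z\mapsto g_w(z)$ tends to zero, and $U_*(0)=g_w(0)$ must equal $x^*$.

We turn to injectivity. For $v'\in V$ and $Z$ supported on $\mathcal I$, define the bilinear expression

$$v'\diamond Z=\frac d{dt}\Big|_{t=0}v'\cdot\exp(tZ).$$

The tangent vectors of $\mathcal U$ at $U_*$ are the matrices $U_*Z$, and $\Phi'(U_*)(U_*Z)=(\bar v\diamond Z)_{\mathcal J}$. Suppose this vanishes for some $Z\ne0$.

Let $\beta>0$ be the largest of the differences $\alpha_j-\alpha_i$ with $Z_{ij}\ne0$. Then $w^{-\beta}D(w)^{-1}ZD(w)$ tends to a nonzero matrix $Z_0$ supported on $\mathcal I$. Furthermore,

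$$v(w)\diamond\big(w^{-\beta}D(w)^{-1}ZD(w)\big)=w^{-\beta}\,\big(w*(\bar v\diamond Z)\big)\cdot D(w).$$

The right side tends to zero because $(\bar v\diamond Z)_{\mathcal J}=0$. Hence $v^\infty\diamond Z_0=0$. So $\varphi_t=\exp(tZ_0)$ satisfies

$$v^\infty\cdot\varphi_t=v^\infty\qquad\text{for all }t\in R.\tag{7}$$

The matrix $\varphi_t$ is polynomial in $t$ and has unit diagonal. By (7), $\pi^\infty\circ\varphi_t=\pi^\infty$. Let the polynomial $G^\infty$ represent $f_1^\infty+f_2^\infty+f_3^\infty$. By (7) again, $G^\infty\circ\varphi_t-G^\infty$ is a constant for each $t$. This constant is additive and continuous in $t$, so it equals $ct$ for some $c$. Replacing $Z_0$ by $-Z_0$ if necessary, we assume $c\le0$.

Fix $z\in\mathcal B$ with $\pi^\infty(z)\ne0$, and fix $\tau>0$. Suitable positive multiples of $\pi\circ g_w$ converge coefficientwise to $\pi^\infty$. So for large $w$, the polynomial $\pi$ has no zero on the arc $\{g_w(\varphi_t(z)):0\le t\le\tau\}$. This arc starts in $K$ and misses $\partial K$, so it stays in $K$. Also,

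$$G_w\big(g_w(\varphi_\tau(z))\big)-G_w\big(g_w(z)\big)\to c\tau\le0 .$$

Now (6) gives $\|\varphi_\tau(z)\|\le\rho$. As $\tau$ was arbitrary, the polynomial $t\mapsto\varphi_t(z)$ is bounded on $[0,\infty)$, and hence constant. The admissible points $z$ form a nonempty open set, so the first block of $\varphi_t$ is the identity.

By (7), the second block $R_t$ of $\varphi_t$ then satisfies $R_t^TP^\infty(z_0)R_t=P^\infty(z_0)\succ0$. So $R_t$ is a bounded polynomial in $t$, and it is constant as well. Thus $Z_0=0$, a contradiction. ■

As an illustration, minimize $x_2$ subject to $x_1=0$ and $p_1=x_1-x_2^2\ge0$. This problem has no Lagrange multiplier. With $f_1=x_1^2/2$, the diagonal of $D(w)$ is $(w_1^{-1/2},w_1^{-1/4},1,w_1^{1/2})$. Writing $U(z)=(u_1+z_1+u_3z_2,\ u_2+z_2)$, we find

$$\Phi=\big(u_1,\ u_1u_3,\ u_3,\ \tfrac12u_3^2,\ u_1-u_2^2,\ u_3-2u_2\big),$$

which has a regular zero at the origin.

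**Lemma 4.6** *If $K_2\ne\emptyset$, then Step 1 is executed only finitely often.*

**Proof.** Suppose it is executed infinitely often. We show that Step 3 then succeeds for all large $k$, which is a contradiction.

For every $k$, let $g^k$ be the frame of $\{x:\|x-x^k\|_{x^k}\le1\}$. By Lemma 4.2(iii), for large $k$ this ellipsoid and $E_{w^k}$ satisfy the hypothesis of Lemma 4.3 with $c=\max\{N,17\nu\}$. Theorem 4.4 then gives

$$g^k=U_*D(w^k)\Gamma_k,\qquad\Gamma_k\text{ in a fixed compact subset of }\mathcal G.\tag{8}$$

*A late restart finds the exponents.* By (8),

$$\log_2g^k_{jj}=\langle\alpha_j,(8^k,4^k,2^k)\rangle+O(1).$$

For large $k$, the vector $\alpha_j$ is among the candidates in Step 1. Let $\delta$ be its difference from another candidate. The first nonzero entry of $\delta$ has absolute value at least $2^{-k/2}$, and every entry has absolute value at most $2\cdot2^{k/4}$. For large $k$ this gives

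$$|\langle\delta,(8^k,4^k,2^k)\rangle|\ge2^k\big(2^{-k/2}-4\cdot2^{-3k/4}\big)\to\infty .$$

So every sufficiently late restart selects the exponent list of Theorem 4.4.

*A late restart starts near $U_*$.* Factor $\Gamma_k=U_kH_k$ by Lemma 3.3. The matrices $U_k$ are bounded, so $D(w^k)U_kD(w^k)^{-1}\to I$. Since $D(w^k)H_k\in\mathcal H$, the $\mathcal U$-factor of $g^k$ is

$$U_*D(w^k)U_kD(w^k)^{-1}\to U_* .$$

By Theorem 4.5 and Taylor's formula, there is $c_1\ge1$ such that a Gauss–Newton step from any $U$ near $U_*$ has error at most $c_1\|U-U_*\|^2$. From a sufficiently close starting point, the error after $r$ steps is therefore at most $2^{-2^r}$. When $x^+$ is formed in iteration $k$, exactly $4(k+1)$ steps have been applied since the latest factorization. Because there are arbitrarily late restarts, for all large $k$ the algorithm uses the correct exponents and a matrix $U$ with

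$$\|U-U_*\|\le2^{-16^{k+1}}.\tag{9}$$

*The prediction is accurate.* Write $w=w^k$ and $w'=w^{k+1}$. Put $z=g_w^{-1}(x^k)=\Gamma_k(0)$ and $z^+=g_{w'}^{-1}(x^+)$. Then

$$z^+=\Big(\big[D(w')^{-1}U_*^{-1}UD(w')\big]\big[D(w)^{-1}U^{-1}U_*D(w)\big]\Big)(z).$$

The matrices $D(w)^{\pm1}$ and $D(w')^{\pm1}$ have norm $2^{O(8^k)}$. By (9), both brackets tend to $I$. Since $z$ is bounded, $z^+-z\to0$.

In each fixed direction, the support function of $\hat\Lambda_w$ is a bounded semialgebraic function of the weights. It converges by Lemma 4.1. By (6) these support functions are $\rho$-Lipschitz, so the convergence is uniform on the unit sphere. Consequently the support functions of $\hat\Lambda_w-z$ and $\hat\Lambda_{w'}-z^+$ differ by $o(1)$, uniformly on the sphere.

The ellipsoid $\hat E=\Gamma_k(\mathbb B)-z$ is centered at the origin and contains a fixed ball around it. By Lemma 4.2(iii), $\hat E\subset\hat\Lambda_w-z\subset17\nu\hat E$. Comparing support functions, we get for large $k$

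$$\tfrac12\hat E\subset\hat\Lambda_{w'}-z^+\subset18\nu\hat E.\tag{10}$$

In particular $x^+\in\operatorname{int}\Lambda_{w'}\subset\operatorname{int}K$.

*The correction succeeds for a general barrier.* Let $\bar x$ minimize $\psi_{k+1}$. It is centered, so it lies in $\Lambda_{w'}$. By (10), the point $x'=x^+-(\bar x-x^+)/(36\nu)$ lies in $K$. We have $x^+=\bar x+t(x'-\bar x)$ with $t=36\nu/(36\nu+1)$. By (F3) and Lemma 4.2(i),

$$\psi_{k+1}(x^+)-\psi_{k+1}(\bar x)\le(7\nu+1)+\nu\ln(37\nu)\le\nu(12+\ln\nu).$$

This is (4).

*One step suffices when $F=-\ln\det P$.* Up to a constant, $\psi_k\circ g_w$ equals $\hat f_1+\hat f_2+\hat f_3-\ln\det\hat P$, where $\hat f_i$ and $\hat P$ are the components of $v(w)$. The decrement is affine invariant. So the decrement at $x^k$ is a function $\lambda(v(w),z)$ of the coefficients and the point. This function is continuous on the open set of pairs at which $\hat P$ and the Hessian are positive definite.

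In the frame $g^k$, both of these matrices equal $I$. By (8), the pairs $(v(w),z)$ therefore stay in a compact subset of that open set. Theorem 4.5 gives $v(w')-v(w)\to0$, and we know that $z^+-z\to0$. By uniform continuity, the decrement of $\psi_{k+1}$ at $x^+$ is

$$\lambda(v(w'),z^+)\le\tfrac14+o(1).$$

For large $k$ this is below $0.35$, so Step 3 succeeds with $M=1$. ■

We can now state the main theorem.

**Theorem 4.7** *Let Algorithm 1 be applied, in exact arithmetic, to any input as in Section 2.*

*(a) If $K_2\ne\emptyset$, there is an index $k_0$, depending on the input, such that for all $k\ge k_0$*

$$\|x^k-x^*\|\le4\sqrt\nu\;2^{-2^{k-1}}$$

*and iteration $k$ involves no restart. Such an iteration consists of four Gauss–Newton steps, one prediction and at most $M$ Newton steps. It costs $M\Sigma^{O(1)}$ operations and at most $M+1$ evaluations of the barrier. Here $M=O(\nu\ln(2\nu))$, and $M=1$ if $F=-\ln\det P$.*

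*(b) If $K_2=\emptyset$, then $\|x^k\|\to\infty$.*

**Proof.** (a) Each $x^k$ is centered for $\psi_k$. So Lemma 4.2(iii) gives $x^k\in\Lambda_{w^k}$ for large $k$, and Lemma 4.2(ii) with $w_3=2^{2^k}$ gives the error bound. The other statements follow from Lemma 4.6 and Section 3.

(b) Suppose a subsequence converges to $\bar x\in K$. By Lemma 3.1,

$$G_{w^k}(x^k)\le G_{w^k}(z)+\tfrac92\nu\qquad(z\in K).$$

Dividing by $w_1^k$ and passing to the limit gives $\bar x\in K_1$. Now take $z\in K_1$. Since $f_1(x^k)\ge f_1(z)$, we may drop the terms with $f_1$. Dividing by $w_2^k$ and passing to the limit then gives $f_2(\bar x)\le f_2(z)$. So $\bar x\in K_2$, a contradiction. ■

**Corollary 4.8** *Apply Algorithm 1 to the two problems in (2), for any SDP (1) and any $(Q,q)$.*

*(a) If $S_p\ne\emptyset$, the primal iterates satisfy $X^k\succ0$ and, for all large $k$,*

$$\|X^k-X_Q\|\le4\sqrt n\,2^{-2^{k-1}}.$$

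*(b) If $S_d\ne\emptyset$, the dual iterates satisfy $S^k:=C-\mathcal A^*(y^k)+Y^k\succ0$ and, for all large $k$,*

$$\|y^k-y_q\|\le4\sqrt n\,2^{-2^{k-1}},\qquad\|S^k-S_q\|\le4(1+\|\mathcal A^*\|)\sqrt n\,2^{-2^{k-1}}.$$

*In either case, all but finitely many iterations consist of four Gauss–Newton steps, one prediction and at most one Newton step, and cost $(n+m)^{O(1)}$ operations.*

**Proof.** In case (a), $K_2=S_p$ and $x^*=X_Q$. In case (b), $K_2=S_d\times\{0\}$ and $x^*=(y_q,0)$. Apply Theorem 4.7(a). ■

**Remark 4.9** Under the assumptions of [Lin, 2007], the algorithm of that paper is not even R-linearly convergent when $Q\notin S_p$. In its notation, the iterate with index $k+1$ lies in both $\mathcal N_\beta(\mu_k)$ and $\mathcal N_\beta(\mu_{k+1})$. Subtracting the two dual residuals gives

$$(\mu_k^p-\mu_{k+1}^p)\|X^{k+1}-Q\|\le2\beta\mu_k .$$

Since $p<1$, it follows that $\mu_{k+1}/\mu_k\to1$. Moreover $\langle X^k,S^k\rangle\ge(1-\beta)n\mu_k$ while $\langle X_Q,S_q\rangle=0$. So the error in $(X^k,S^k)$ is at least a constant times $\mu_k$.

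**Remark 4.10** A classical height argument shows that the order $\log\log(1/\varepsilon)$ cannot be lowered by methods that use only rational constants and the operations of Section 3. Maximize $y$ subject to $yI\preceq C$, where $C\in S^3$ is an integer matrix with irreducible characteristic polynomial. The solution is a cubic irrational. A number computed in $j$ operations has degree dividing $2^j$ and logarithmic height $O(2^j)$. By Liouville's inequality, it differs from the solution by at least $\exp(-O(4^j))$.
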